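# The Number of Smooth Barrier Functions Needed for Collision Avoidance against Slower Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety against adversarial agents is often certified by one smooth control barrier function. This paper asks how many such functions are needed to certify all well-separated initial states at rest. We consider $N$ normal agents and $F\ge2$ adversaries in $\mathbb R^d$, $d\ge 2$. All obey the same damped integrator chain of arbitrary relative degree, and their Euclidean input bounds have ratio $\nu\in(0,1)$. However small $\nu$ is, at least $N+F$ barriers are needed in odd dimension and $N+F-1$ in even dimension. These numbers are exact when the initial distances lie in a sufficiently wide bounded range, and $\nu$ and the collision radius are sufficiently small. We also find the critical speed ratio. For large initial separations, finitely many barriers suffice if and only if $\nu<\sin\theta$, where $\theta$ is the least radius of $F$ spherical caps covering $\mathbb S^{d-1}$. From that ratio on, some arbitrarily well-separated states lie in no smooth barrier set, although a single normal agent can escape from them with a discontinuous strategy.

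## I. Introduction

Control barrier functions (CBFs) reduce safety to a pointwise inequality on the inputs [2], [3]. Usevitch and Panagou [1] extended this method to sampled-data teams containing adversaries. They merge the pairwise collision constraints into one smooth function and charge each adversary its worst-case contribution to the derivative. Their guarantee holds while the resulting inequality is feasible, and they leave feasibility open. Later work treats matrix-valued barriers [5] and maneuvering obstacles [6]. Nonsmooth barriers can be obtained by Boolean composition [4] or from differential games [7], [8].

One might expect a well-designed smooth function to be feasible once the adversaries are slow and far away. We show that this already fails for two adversaries, and we ask how many functions are needed instead.

The known topological obstructions for CBFs [9], [10] are conditions of Brockett type for a prescribed compact set with nonzero Euler characteristic. The obstructions here concern every candidate invariant set, and they occur for fully actuated agents. Topological complexity [12], [13] counts the continuous rules needed for motion planning, including among obstacles with arbitrary fixed positions [14], [16] or known trajectories [15]. Those problems involve a goal configuration and no opponent. Here there is no goal, and the obstruction comes from the adversaries' ability to meet one another. We borrow the cup-product method from that literature.

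The closest result for games is due to Bollobás, Leader and Walters [11, Thm. 7]. They use Brouwer's theorem to show that a man confined to a disc has no continuous winning strategy against an equally fast lion. We adapt their argument to slower pursuers in unbounded space. The ratio $\sin(\pi/F)$ is familiar as the one at which Apollonius circles can block every heading in the plane [17], and it is known not to imply capture [18], [19]. We show that it is exactly where smooth certification ends.

The contributions are the following. To our knowledge, neither the count nor the threshold has been determined before.

- We prove a lower bound of $N+F$ barriers for odd $d$ and $N+F-1$ for even $d$, at every positive adversarial speed. Explicit barriers attain it on bounded distance ranges, for sufficiently small speed and collision radius.
- We determine, for every $N$, $F\ge 2$, $d\ge2$ and relative degree in our model, the speed ratio at which the number of barriers becomes infinite.
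- For one normal agent in the plane and large separations, we show that the number of continuous controllers needed is exactly $F$ below that ratio and infinite from it on.

Section II formulates the problem. Section III treats slow adversaries, and Section IV the critical speed. Section V gives examples, and Section VI concludes.

## II. Notation and Problem Formulation

Norms are Euclidean, $\bar B(p,L)$ is a closed ball, and $f_1,\dots,f_d$ is the standard basis of $\mathbb R^d$. The angle between two nonzero vectors is $\angle(\cdot,\cdot)$. Cohomology has rational coefficients.

### A. Problem Formulation

Let $d\ge2$, $N\ge1$, $F\ge2$ and $n=N+F$. The normal agents are $\mathcal N=\{1,\dots,N\}$ and the adversaries are $\mathcal A=\{N+1,\dots,n\}$. Agent $a$ has state $(x_a^1,\dots,x_a^q)\in(\mathbb R^d)^q$, position $p_a=x_a^1$, and dynamics

$$\dot x_a^l=\beta\,(x_a^{l+1}-x_a^l)\quad(1\le l<q),\qquad \dot x_a^q=u_a, \tag{1}$$

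where $\beta>0$. Admissible inputs are measurable, with $\|u_i\|\le1$ for $i\in\mathcal N$ and $\|u_j\|\le\nu$ for $j\in\mathcal A$, where $0<\nu<1$. The case $q=1$ is the single integrator, and $q=2$ is the damped double integrator. The joint state is $\vec x$.

A state is *at rest* if $x_a^1=\dots=x_a^q$ for every $a$. We identify rest states with points $\vec p\in\mathbb R^{dn}$. From rest,

$$p_a(t)=p_a(0)+\int_0^t g(t-s)\,u_a(s)\,ds, \tag{2}$$

where $g$ is the step response of $q-1$ first-order lags. It is positive and nondecreasing on $(0,\infty)$. Hence $m(t)=\int_0^tg$ is a homeomorphism of $[0,\infty)$.

As in [1], only collisions involving a normal agent matter. Let $\mathcal P$ be the set of pairs $\pi=(a,b)$ with $a<b$ and $a\in\mathcal N$. Write $z_\pi^l=x_a^l-x_b^l$ and $z_\pi=z^1_\pi$. For a collision radius $r>0$, the safe set is

$$S=\{\vec x:\|z_\pi\|\ge r\ \text{ for all }\pi\in\mathcal P\}.$$

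The initial states to be certified are

$$\mathcal C(R,D)=\{\text{rest states}: R\le\|z_\pi\|\le D\ \text{ for all }\pi\in\mathcal P\},$$

where $R>0$ and $D=\infty$ is allowed.

For $\psi\in C^1$, let $H\psi=\min_{\vec u_{\mathcal N}}\max_{\vec u_{\mathcal A}}\dot\psi$. This is the quantity $\sum_{\mathcal N}\gamma_i^{\min}+\sum_{\mathcal A}\gamma_j^{\max}$ of [1]. The minimum and maximum commute because $\dot\psi$ is a sum of one term per agent.

**Definition 1.** A *barrier* is a finite sequence $\psi_0,\dots,\psi_{s}$ of $C^1$ functions, $s\ge0$, whose set $S_\psi=\{\vec x:\psi_l(\vec x)\le0\text{ for all }l\}$ satisfies the following conditions.

1. $S_\psi\subseteq S$.
2. For $1\le l\le s$, we have $\dot\psi_{l-1}+\alpha_l(\psi_{l-1})\le\psi_l$ for all states and admissible inputs, where $\alpha_l$ is of extended class $\mathcal K_\infty$.
3. $H\psi_s<0$ at every point of $S_\psi$ where $\psi_s=0$.

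This includes ordinary CBFs ($s=0$) and the high-order chains of [1], [3]. Condition 3 holds whenever the sampled-data inequality of [1], with any positive margin $\eta$, is feasible on $S_\psi$. We do not require $S_\psi$ to be compact.

**Definition 2.** A *continuous controller* consists of an open set $U$ of rest states and a rule assigning admissible normal inputs to each $\vec p\in U$ and each admissible adversarial input signal. For constant adversarial inputs $\vec v$, the resulting positions must be continuous in $(\vec p,\vec v,t)$. The controller *protects* $\vec p\in U$ if every resulting trajectory from $\vec p$ stays in $S$.

**Remark 1.** Definition 2 includes locally Lipschitz feedback, with or without memory. It includes zero-order-hold laws with prescribed, possibly asynchronous, sampling times and continuous update maps. It even allows advance knowledge of the adversarial inputs. All controllers constructed below are causal.

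**Problem 1.** Determine the least number $\operatorname{Bar}(\mathcal C)$ of barriers whose sets cover $\mathcal C=\mathcal C(R,D)$. Determine also the least number $\operatorname{Con}(\mathcal C)$ of continuous controllers such that each state of $\mathcal C$ is protected by one of them. Either number is $\infty$ if no finite family exists.

## III. Slow Adversaries

Throughout the paper, let

$$\tau=\begin{cases}N+F,& d\text{ odd},\\ N+F-1,& d\text{ even}.\end{cases}$$

### A. Preliminaries

The first lemma is a standard partition-of-unity argument; compare [10, Prop. 1].

**Lemma 1.** For every barrier, some continuous controller protects all rest states in $S_\psi$. Hence $\operatorname{Con}\le\operatorname{Bar}$.

*Proof.* The set $Y=S_\psi\cap\{\psi_s=0\}$ is closed. Each of its points has a neighborhood on which one constant normal input gives $\dot\psi_s<0$ for all adversarial inputs. Use the zero input on the complement of $Y$, and combine these inputs by a smooth partition of unity. By convexity, this gives a smooth admissible feedback for which $\dot\psi_s<0$ near $Y$ for all adversarial inputs. Solutions exist for all time, since (1) is linear with bounded inputs. They depend continuously on the initial state and on constant adversarial inputs.

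Suppose $\vec x(t_0)\in S_\psi$. Then $\psi_s\le0$ on some interval $[t_0,t_0+\epsilon]$, either by continuity or because $\vec x(t_0)\in Y$. Condition 2 gives $\psi_{s-1}\le0,\dots,\psi_0\le0$ on that interval in turn. Since $S_\psi$ is closed, it is forward invariant. ∎

**Remark 2.** The lower bounds below also apply to the open set $\{h<0\}$ of a non-strict CBF. Suppose $Hh\le-\alpha(h)$ on $\{h\le0\}\subseteq S$, with $\alpha$ locally Lipschitz. On $\{h<0\}$ we have $Hh<-2\alpha(h)$. The same construction gives a smooth feedback there with $\dot h<-2\alpha(h)$, which keeps $h$ negative.

The next lemma produces all the barriers in this paper. It turns separating directions into a nested log-sum-exp function.

**Lemma 2.** For each $\pi\in\mathcal P$, let $\mathcal E_\pi$ be a nonempty finite family of smooth maps $y$ from the state space to $\bar B(0,1)\subset\mathbb R^d$. Let $G$ be the set of states at which every $\pi$ has some $y\in\mathcal E_\pi$ with $y\cdot z_\pi^l\ge r$ for all $l$.

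Suppose there is $c>0$ such that, at each state of $G$ and for each adversarial input, some admissible normal input gives

$$\dot y=0,\qquad y\cdot(u_a-u_b)\ge c\qquad\text{for all }\pi=(a,b)\in\mathcal P,\ y\in\mathcal E_\pi. \tag{3}$$

Then there is a $C^\infty$ barrier $h$, with $s=0$, such that $Hh\le-\beta/q$ on $\{h\le0\}$. Its set contains every rest state at which each $\pi$ has some $y\in\mathcal E_\pi$ with $y\cdot z_\pi\ge2r$.

*Proof.* Take $\rho\ge\beta/c$. For each $\pi$ and $y\in\mathcal E_\pi$, put $E_l=\exp(-\rho(y\cdot z_\pi^l-r))$, and define

$$V_{\pi,y}=\sum_{l=1}^q lE_l,\qquad W_\pi=\frac{|\mathcal E_\pi|}{\sum_y V_{\pi,y}^{-1}},\qquad h=\log\sum_\pi W_\pi .$$

Then $\min_yV_{\pi,y}\le W_\pi\le|\mathcal E_\pi|\min_yV_{\pi,y}$. The first inequality gives $\{h\le0\}\subseteq G\subseteq S$. At the rest states in the statement, the second gives $W_\pi\le|\mathcal E_\pi|q^2e^{-\rho r}$. So $h<0$ at all of them once $\rho$ is large.

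Now fix a state of $G$ and an adversarial input, and use the input in (3). The inequality $-t\le e^{-t}-1$ gives, for $l<q$,

$$\dot E_l=-\beta\rho\; y\cdot(z_\pi^{l+1}-z_\pi^l)\,E_l\le\beta(E_{l+1}-E_l).$$

Also $\dot E_q\le-\rho cE_q\le-\beta E_q$. Summing with weights $l$,

$$\dot V_{\pi,y}\le-\beta\sum_{l=1}^qE_l\le-(\beta/q)V_{\pi,y}.$$

Harmonic means and sums inherit this decay rate, so $\dot h\le-\beta/q$. Since the minimum and maximum in $H$ commute, $Hh\le-\beta/q$ on $G$. ∎

### B. A Lower Bound at Every Speed

If all adversaries meet at one point, each normal agent sees them in the same direction. A continuous controller therefore deforms their initial bearings into one another. The next theorem counts the sets needed for such deformations to exist.

**Theorem 1.** For all $\nu,r,R>0$ and $D\ge4nR$,

$$\operatorname{Bar}(\mathcal C(R,D))\ge\operatorname{Con}(\mathcal C(R,D))\ge\tau .$$

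*Proof.* Let $Z=(\mathbb S^{d-1})^{n-1}$, with coordinates $\zeta_2,\dots,\zeta_n$. Map $Z$ to rest states by

$$\begin{aligned}
p_1&=0, & p_i&=p_{N+1}-(i-1)R\,\zeta_i\quad(2\le i\le N),\\
p_{N+1}&=NR\,\zeta_{N+1}, & p_j&=(N+j-2)R\,\zeta_j\quad(N+2\le j\le n).
\end{aligned}$$

For $2\le i\le N$ we have $R\le\|p_i\|\le(2N-1)R$. For $j\ge N+2$ we have $2NR\le\|p_j\|\le2nR$. The triangle inequality shows that these states lie in $\mathcal C(R,4nR)$.

Fix a generator of $H^{d-1}(\mathbb S^{d-1})$. Let $\omega_a$ be its pullback by $\zeta_a$. For $i\in\mathcal N$ and $j\in\mathcal A$, let $\chi_{ij}$ be its pullback by the bearing $(p_j-p_i)/\|p_j-p_i\|$. Then

$$\chi_{1j}=\omega_j,\qquad \chi_{i,N+1}=\omega_i,\qquad \chi_{i,N+2}=\omega_{N+2}\qquad(2\le i\le N).$$

The last identity holds because $\|p_i\|<\|p_{N+2}\|$, so $p_{N+2}-tp_i\ne0$ for $t\in[0,1]$.

Suppose that $k$ continuous controllers protect these states. Put $L=2nR/\nu$ and $T=m^{-1}(L)$. Let each adversary apply the admissible constant input $v_j=-p_j(0)/L$. By (2), all adversaries are at the origin at time $T$.

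For each controller, consider the points of $Z$ in its domain for which no normal agent coincides with an adversary during $[0,T]$. These form an open set, and the $k$ sets cover $Z$. On each of them, the motion is a homotopy from the initial bearing of $j$ seen from $i$ to $-p_i(T)/\|p_i(T)\|$. This final map does not depend on $j$. Therefore the classes

$$\omega_j-\omega_{N+1}\quad(N+2\le j\le n),\qquad \omega_i-\omega_{N+2}\quad(2\le i\le N) \tag{4}$$

vanish on each of the $k$ sets.

Every product of $k$ classes from (4) must then vanish on $Z$. Indeed, lift the $l$th factor to cohomology relative to the $l$th set. The product of the lifts lies in $H^*(Z,Z)=0$.

Let $\Omega$ be the product of all $n-2$ classes in (4). By the Künneth formula, the square-free monomials in the $\omega_a$ form a basis of $H^*(Z)$. The monomial $\prod_{a\ne N+1}\omega_a$ has coefficient $\pm1$ in $\Omega$. Hence $\Omega\ne0$ and $k\ge n-1$.

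If $d$ is odd, the $\omega_a$ commute, and $(\omega_{N+2}-\omega_{N+1})^2=-2\omega_{N+1}\omega_{N+2}$. Thus

$$(\omega_{N+2}-\omega_{N+1})\,\Omega=-2\,\omega_2\cdots\omega_n\ne0,$$

which gives $k\ge n$. Lemma 1 completes the proof. ∎

The proof does not use the dynamics or input bounds of the normal agents. For $N=1$, the number $\tau$ is the (unreduced) higher topological complexity $\mathrm{TC}_F(\mathbb S^{d-1})$ computed by Rudyak [13].

### C. A Matching Construction

Each barrier below lets the team flee in one direction. The directions are chosen so that blocking all of them would violate a triangle inequality. In even dimension, one barrier is saved by measuring directions from an axis through two agents. A similar choice of axis appears in the motion planner of [16].

**Theorem 2.** Let $\Lambda\ge4n$, $\kappa=1/(20\Lambda^2)$ and $\epsilon_0=\kappa^{n+1}/(7N\sqrt d)$. If $\nu\le\epsilon_0$ and $r\le\epsilon_0R$, then

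$$\operatorname{Bar}(\mathcal C(R,\Lambda R))=\operatorname{Con}(\mathcal C(R,\Lambda R))=\tau .$$

*Proof.* By Theorem 1, it suffices to construct $\tau$ barriers. Put

$$c_k=\kappa^kR,\qquad \delta=\frac{c_n}{4\Lambda},\qquad \lambda=\frac{\delta}{2\sqrt d\,\Lambda R}.$$

The hypotheses imply $\nu\le\lambda/(16N)$ and $r\le\delta/(8\sqrt d)$.

*Directions.* If $d$ is odd, set $\ell=\mathbb Rf_1$ and

$$e_k=\sqrt{1-\kappa^{2k}}\,f_1+\kappa^kf_2,\qquad 1\le k\le n .$$

If $d$ is even, identify $\mathbb R^d$ with $\mathbb C^{d/2}$. Let $\pi_*=(1,N+1)$, $w=z_{\pi_*}^q$ and $\ell=\mathbb Rw$. For $1\le k\le n-1$ and $\|w\|>c_k$, set

$$s_k=\sqrt{\|w\|^2-c_k^2},\qquad e_k=\frac{w}{s_k+\mathrm i c_k}.$$

This is a unit vector with $e_k\cdot w=s_k$ and $\sin\angle(e_k,w)=c_k/\|w\|$. Since $w+te_k=(s_k+t+\mathrm ic_k)e_k$, it stays constant when $w$ moves in direction $e_k$.

Extend $e_k$ smoothly to all states by multiplying it by a cutoff with values in $[0,1]$. Take the cutoff to be $0$ for $s_k\le r/3$ and $1$ for $s_k\ge r/2$, and put $e_k=0$ where $\|w\|\le c_k$. Wherever $e_k\cdot w\ge r$, the cutoff is locally equal to $1$.

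For either parity, at every state of $\mathcal C(R,\Lambda R)$ the vector $e_k$ has unit length and

$$\frac{c_k}{\Lambda R}\le\operatorname{dist}(e_k,\ell)\le\frac{c_k}{R}. \tag{5}$$

*Barriers.* Fix $k\le\tau$. For each $\pi$, let $\mathcal E_\pi$ consist of the $2d$ maps

$$y=\tfrac12\big(\lambda e_k\pm(I-e_ke_k^{T})f_l\big),\qquad 1\le l\le d .$$

There is one exception: for even $d$, take $\mathcal E_{\pi_*}=\{e_k\}$. This ensures that the cutoff is locally $1$ on the set $G$ of Lemma 2.

Given the adversarial inputs, choose the admissible inputs

$$u_i=u_{N+1}+\frac{N+1-i}{2N}\,e_k,\qquad i\in\mathcal N .$$

Then $u_1-u_{N+1}=e_k/2$, so $\dot e_k=0$ on $G$. For every $(a,b)\in\mathcal P$ we have $u_a-u_b=\sigma e_k+u'$, with $\sigma\ge1/(2N)$ and $\|u'\|\le2\nu$. Hence (3) holds with $c=\lambda/(8N)$, and Lemma 2 gives a barrier $h_k$.

Consider a state in $\mathcal C(R,\Lambda R)$. If $\operatorname{dist}(z_\pi,\mathbb Re_k)\ge\delta$, one of the $2d$ maps satisfies

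$$y\cdot z_\pi\ge\tfrac12\big(\delta/\sqrt d-\lambda\Lambda R\big)=\delta/(4\sqrt d)\ge2r .$$

The exceptional pair always satisfies $e_k\cdot w\ge R/2\ge2r$. So $h_k>0$ is possible only if some pair $\pi_k$ has $\operatorname{dist}(z_{\pi_k},\mathbb Re_k)<\delta$.

*Covering.* Suppose this happens for every $k\le\tau$ at one state. Put $t_k=\operatorname{dist}(z_{\pi_k},\ell)$. The component of $z_{\pi_k}$ along $e_k$ has length between $R/2$ and $\Lambda R$. By (5),

$$\frac{c_k}{4\Lambda}\le\frac{c_k}{2\Lambda}-\delta\le t_k\le\Lambda c_k+\delta\le2\Lambda c_k .$$

For even $d$, append $\pi_n=\pi_*$, for which $t_n=0$. In either case, for every $k<n$,

$$\sum_{l>k}t_l\le4\Lambda\kappa c_k=\frac{c_k}{5\Lambda}<t_k. \tag{6}$$

The pairs $\pi_1,\dots,\pi_n$ are $n$ edges on $n$ vertices. They therefore contain a cycle, where a repeated edge counts as a cycle of length two. The vectors $z_\pi$ around this cycle sum to zero with suitable signs. For the least index $k$ in the cycle, (6) contradicts the triangle inequality for the seminorm $\operatorname{dist}(\cdot,\ell)$. Hence the sets $\{h_k\le0\}$ cover $\mathcal C(R,\Lambda R)$. ∎

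## IV. The Critical Speed

Define

$$\theta=\min_{\zeta_1,\dots,\zeta_F\in\mathbb S^{d-1}}\ \max_{e\in\mathbb S^{d-1}}\ \min_j\angle(e,\zeta_j),\qquad \nu^*=\sin\theta .$$

For $2\le F\le d$, we have $\theta=\pi/2$ and $\nu^*=1$. For $F>d$, we have $\nu^*<1$. In the plane, $\nu^*=\sin(\pi/F)$. For fixed $d$, $\nu^*$ is of order $F^{-1/(d-1)}$.

### A. At and Above the Critical Speed

The following proof adapts the fixed-point argument of [11, Thm. 7]. The adversaries aim at a common point, and the arrival time varies with that point.

**Theorem 3.** If $\nu^*\le\nu<1$, then for every $R>0$ some state in $\mathcal C(R,2NR)$ is protected by no continuous controller. In particular, it belongs to no barrier set, and $\operatorname{Bar}=\operatorname{Con}=\infty$ on $\mathcal C(R,D)$ for $D\ge2NR$.

*Proof.* Place the normal agents at $p_i=2(i-1)Rf_1$, so that $p_1=0$. Place the adversaries at $R\zeta_1,\dots,R\zeta_F$, where the $\zeta_j$ attain $\theta$. This state lies in $\mathcal C(R,2NR)$.

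Since $\nu^*<1$, we may put $L=R/\cos\theta$. If $\|w\|=L$, some adversary $j$ has $\angle(w,p_j)\le\theta$, and so

$$\|w-p_j\|^2\le L^2+R^2-2LR\cos\theta=L^2\sin^2\theta\le\nu^2L^2. \tag{7}$$

For $w\in\bar B(0,L)$, define

$$\sigma(w)=\max\Big\{L,\ \min_{j\in\mathcal A}\frac{\|w-p_j\|}{\nu}\Big\},\qquad v_j(w)=\frac{w-p_j}{\max\{\sigma(w),\ \|w-p_j\|/\nu\}},$$

and let $T(w)=m^{-1}(\sigma(w))$. These functions are continuous, and $\|v_j(w)\|\le\nu$. Under the constant inputs $v_j(w)$, an adversary initially nearest to $w$ is exactly at $w$ at time $T(w)$.

Fix a continuous controller defined at this state. Let $\Phi(w)$ be the position of agent 1 at time $T(w)$ against these inputs. The map $\Phi$ is continuous. If $\|w\|=L$, then (7) gives $\sigma(w)=L$, and (2) gives $\|\Phi(w)\|\le L$.

Compose $\Phi$ with the radial retraction onto $\bar B(0,L)$. By Brouwer's theorem, the composition has a fixed point $w$. If $\|\Phi(w)\|>L$, then $\|w\|=L$, contradicting the preceding bound. Hence $\Phi(w)=w$, and agent 1 coincides with an adversary at time $T(w)$. ∎

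To see that such a state can nevertheless be safe, we use a theorem of Chernous'ko [18]; see also [19]. Consider a planar single integrator of speed $1$ and finitely many pursuers of speed at most $\nu<1$, none starting at its position. The theorem gives a causal strategy that keeps a fixed positive distance from all pursuers for all time.

**Corollary 1.** Let $N=1$ and $\nu^*\le\nu<1$. For every $K>0$, there is a rest state from which a causal strategy keeps every adversary at distance at least $K$ forever, but which lies in no barrier set.

*Proof.* Take the state in Theorem 3. Project the single integrators $x_a^q$ onto a plane in which no $\zeta_j$ projects to zero. The cited theorem and scaling give a strategy with $\|z_\pi^q(t)\|\ge cR$, where $c>0$ is independent of $R$. From rest, (1) gives $\|x_a^{l+1}-x_a^l\|\le1/\beta$ by downward induction on $l$. Thus $\|z_\pi(t)\|\ge cR-2(q-1)/\beta$, which exceeds $K$ for large $R$. ∎

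### B. Below the Critical Speed

We first record how an unblocked heading gives a separating direction.

**Lemma 3.** Let $\arcsin\nu<\vartheta\le\pi/2$. There is $\epsilon>0$ such that, whenever unit vectors $e,\hat z$ satisfy $\angle(e,-\hat z)\ge\vartheta$, some unit vector $y$ has $y\cdot e>\nu$ and $y\cdot\hat z\ge\epsilon$.

*Proof.* Fix $\phi\in(\arcsin\nu,\vartheta)$. We have $\angle(e,\hat z)\le(\pi/2-\phi)+(\pi/2-\vartheta+\phi)$. So some $y$ on the shortest arc from $e$ to $\hat z$ satisfies $y\cdot e\ge\sin\phi$ and $y\cdot\hat z\ge\sin(\vartheta-\phi)$. ∎

We also use Ostrand's theorem [20] in the following form. Every open cover of a $k$-dimensional manifold has an open refinement consisting of $k+1$ families, each made of pairwise disjoint sets.

**Theorem 4.** If $\nu<\nu^*$, then for all sufficiently large $R/r$,

$$\operatorname{Bar}(\mathcal C(R,\infty))<\infty,\qquad \tau\le\operatorname{Con}(\mathcal C(R,\infty))\le dn+1 .$$

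*Proof.* Fix a tuple of unit vectors $(\hat z_\pi)\in(\mathbb S^{d-1})^{\mathcal P}$. By the definition of $\theta$, each $i\in\mathcal N$ has a unit vector $e_i$ with $\angle(e_i,-\hat z_{ij})\ge\theta$ for all $j\in\mathcal A$. Lemma 3 gives unit vectors $y_{ij}$ with $y_{ij}\cdot e_i>\nu$ and $y_{ij}\cdot\hat z_{ij}>0$.

Perturb the $e_i$ to points $\bar u_i$ of the open unit ball, keeping $y_{ij}\cdot\bar u_i>\nu$. Since $d\ge2$, a generic perturbation makes $\bar u_i-\bar u_{i'}$ and $\hat z_{ii'}$ linearly independent for all normal $i<i'$. Choose a unit vector $y_{ii'}$ having positive inner product with both. The constant inputs $\bar u_i$ and the singletons $\mathcal E_\pi=\{y_\pi\}$ now satisfy (3) for some $c>0$.

The inequalities $y_\pi\cdot\hat z_\pi>0$ persist near the chosen tuple. By compactness, there are finitely many choices of $(\bar u_i),(y_\pi)$ and an $\epsilon>0$ with the following property. Every tuple satisfies $y_\pi\cdot\hat z_\pi\ge\epsilon$ for all $\pi$, for at least one choice. If $R\ge2r/\epsilon$, the corresponding barriers from Lemma 2 cover $\mathcal C(R,\infty)$.

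For each choice, the set $\{\vec p:y_\pi\cdot z_\pi>r\text{ for all }\pi\}$ is open. By (2) and (3), the constant input $(\bar u_i)$ protects it. Apply Ostrand's theorem to the union of these sets, an open subset of $\mathbb R^{dn}$. On each of the $dn+1$ families, assign to each member the input of a set containing it. This assignment is locally constant, so it is a continuous controller. The lower bound is Theorem 1. ∎

For one normal agent, exact counts hold over much larger speed ranges than in Theorem 2, and without an upper bound on the distances.

**Theorem 5.** Let $N=1$. The following statements hold for all sufficiently large $R/r$, depending on $\nu$, $F$ and $d$.

1. If $\nu<\sin(\theta/2)$, then $\operatorname{Bar}(\mathcal C(R,\infty))\le F+1$, with equality for odd $d$.
2. If $d=2$ and $\nu<\sin(\pi/F)$, then $\operatorname{Con}(\mathcal C(R,\infty))=F$.

*Proof.* Both lower bounds follow from Theorem 1.

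For the first statement, the definition of $\theta$ lets us choose $e_1,\dots,e_{F+1}$ successively, with pairwise angles at least $\theta$. Each adversary's bearing is at angle less than $\theta/2$ from at most one of them. So at every state in $\mathcal C(R,\infty)$, some $e_k$ makes an angle of at least $\theta/2$ with all $F$ bearings.

By Lemma 3 and compactness, each $k$ has a finite set of unit vectors $y$ with $y\cdot e_k>\nu$ and the following property. Whenever $\angle(e_k,-\hat z)\ge\theta/2$, one of them satisfies $y\cdot\hat z\ge\epsilon/2$. Apply Lemma 2 with this set as every $\mathcal E_\pi$ and with $u_1=e_k$. The resulting $F+1$ barriers cover $\mathcal C(R,\infty)$ when $R\ge4r/\epsilon$.

For the second statement, fix $\vartheta\in(\arcsin\nu,\pi/F)$. The bearings measured from the first adversary's bearing form a torus of dimension $F-1$. Near each point of this torus, some fixed rotation of the first bearing gives a heading at angle more than $\vartheta$ from all bearings.

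Ostrand's theorem refines these neighborhoods into $F$ families of disjoint open sets. Each family gives a heading $e$ that depends continuously on the initial state. Apply $u_1\equiv e$. For the vectors $y$ of Lemma 3, equation (2) gives $y\cdot z_\pi(t)\ge y\cdot z_\pi(0)\ge\epsilon R$. This is at least $r$ for large $R/r$. ∎

### C. Discussion

The lower bounds concern certificates that are individually invariant, and controllers that are continuous. They do not exclude laws that switch during the motion, such as the fallback from a quadratic program to a linear program in [1]. Nor do they exclude nonsmooth barriers whose smooth pieces are not individually invariant. Theorem 3 shows that some such discontinuity is necessary when $\nu\ge\nu^*$.

The barriers from Lemma 2 satisfy the inequality $Hh+\alpha(h)+\eta\le0$ of [1] on their sets whenever $\eta\le\beta/q$. They are designed to cover the prescribed initial states, and they may restrict a nominal task severely.

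The constant $\epsilon_0$ in Theorem 2 is very small. Apart from Theorem 5, we have not determined the exact value of $\operatorname{Bar}$ for $\epsilon_0<\nu<\nu^*$, or on the unbounded range $\mathcal C(R,\infty)$ below $\nu^*$.

## V. Examples

### A. One Agent and Three Adversaries in $\mathbb R^2$

Here $\tau=3$ and $\nu^*=\sqrt3/2$. For large $R/r$ and every relative degree, the results give the following values on $\mathcal C(R,\infty)$.

| Speed ratio | Barriers | Continuous controllers |
|---|---|---|
| $0<\nu<1/2$ | 3 or 4 | exactly 3 |
| $1/2\le\nu<\sqrt3/2$ | finite, at least 3 | exactly 3 |
| $\sqrt3/2\le\nu<1$ | $\infty$ | $\infty$ |

In the last row, an agent at the center of an equilateral triangle of adversaries lies in no barrier set, however large the triangle is. With ten adversaries, the same happens for a regular decagon once $\nu\ge\sin(\pi/10)\approx0.309$.

### B. Double Integrators in $\mathbb R^3$

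The second simulation of [1] has four normal agents and four adversaries, with $\ddot p=-3\dot p+u$ and box constraints on the inputs. After scaling the input, this is (1) with $q=2$ and $\beta=3$. The proofs of Lemma 1 and Theorem 1 apply to compact convex input sets, provided the adversaries' sets contain a ball about the origin.

Thus, even without obstacles or disturbances, at least eight barriers are needed to cover $\mathcal C(R,32R)$ for any $R$. No choice of log-sum-exp parameter or class-$\mathcal K_\infty$ gains can make one composed function certify all these states.

## VI. Conclusion

Against two or more adversaries, one smooth barrier cannot certify all well-separated rest states of (1). At least $N+F$ are needed in odd dimension and $N+F-1$ in even dimension. These counts are attained on bounded distance ranges when the adversaries are sufficiently slow and the collision radius is sufficiently small. For large separations, finitely many barriers suffice exactly when $\nu<\sin\theta$. It remains open whether the number of barriers stays bounded as $\nu$ approaches this threshold, as the number of continuous controllers does.
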